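# Declaring a Winner Among Sequential Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ forecasters are scored on the same sequence of events. How soon can we name the one with the highest average conditional expected score, with error probability at most $\alpha\le 0.1$, assuming only that the scores are bounded? For two forecasters, the confidence sequences of Choe and Ramdas do this at essentially the cost of IID inference. We show that this does not extend to many forecasters. On independent Bernoulli scores with means in $[1/4,3/4]$ and gaps $0<\epsilon=\epsilon_2\le\dots\le\epsilon_K$ to the best mean, the optimal expected number of rounds is, up to universal constants,
$$\frac{\log(1/\alpha)}{\epsilon^2}+\frac1\epsilon\sum_{k=2}^K\frac1{k\,\epsilon_k}.$$
The lower bound holds even if the means are known up to relabelling. The upper bound comes from a confidence sequence weighted by past leaderboard ranks; without tuning, it costs an additional iterated-logarithm term. For fixed $\alpha$, the largest ratio between this cost and that of a rule valid only for IID data has order $\sqrt{\log K}$. We also find the exact leading constant in an asymptotic regime with two close leaders, finitely many tiers of rivals, and means just above $1/2$.

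## 1 Introduction

Forecasting competitions and public leaderboards compare many forecasters over time, and the question asked most often is who has been best. Choe and Ramdas (2024), hereafter CR, gave a distribution-free answer for two forecasters. Their confidence sequence (CS) covers the running average of conditional expected score differences, however the forecasts and outcomes evolve. Its width has the same order as that of a CS for an IID mean. In this sense, dropping the IID assumption is free.

To see what changes with $K$ forecasters, take two skilled ones whose mean scores differ by $\epsilon$, and a crowd that trails by $\Gamma\gg\epsilon$. With IID data, one can discard the crowd after about $\Gamma^{-2}\log K$ rounds and separate the leaders in about $\epsilon^{-2}$ more. A union bound over CR's pairwise CSs instead takes $\epsilon^{-2}\log K$ rounds. Is the union bound wasteful, or does distribution-free validity now have a price?

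Both are true, as Table 1 shows. The reason is that CR's estimand averages over the whole past. In the early rounds, the leader could not be told apart from a lucky member of the crowd. Later skill does not prove that those early scores were earned, so the lead must grow until it outweighs them.

| Rule | Valid for | Order of rounds | If $\Gamma\asymp1$ and $\epsilon\asymp(\log K)^{-1/2}$ |
|---|---|---|---|
| Best IID-valid rule | IID scores | $\epsilon^{-2}+\Gamma^{-2}\log K$ | $\log K$ |
| **Best distribution-free rule** | all bounded scores | $\epsilon^{-2}+(\Gamma\epsilon)^{-1}\log K$ | $(\log K)^{3/2}$ |
| Union bound over pairs | all bounded scores | $\epsilon^{-2}\log K$ | $(\log K)^2$ |

*Table 1: Two leaders and a crowd, at a fixed error level. All rules are run on the same IID data.*

We determine this cost, up to constants, for every vector of Bernoulli means in $[1/4,3/4]$ with a unique maximum (Theorems 1 and 2). Under a further restriction on the means, the lower bound persists even if the winner is nominated in advance (Theorem 3). With IID data, a nominee needs no multiplicity correction. Theorem 4 gives the exact leading constant for tiered fields with means near $1/2$. In that regime, the example above takes $(1+o(1))\log K/(\Gamma\epsilon)$ rounds.

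Sections 2 and 3 cover related work and preliminaries. Section 4 presents the results, starting with a warmup for the Brier score on one binary outcome per round. Section 5 discusses consequences and limitations, and Appendix A contains the remaining proofs.

## 2 Related Work

**Sequential Forecast Comparison.** The estimand goes back to Lai et al. (2011), and CR's CSs build on Howard et al. (2021). The closest work to ours is that of Arnold et al. (2024), who make the model confidence sets of Hansen et al. (2011) sequential. Their "weakly superior" models are the winners studied here. Their construction averages $K(K-1)$ of CR's supermartingales, which in effect tests each pair at level $\alpha/(K(K-1))$. It corresponds to the last row of Table 1. Theorem 1 improves on that rate. Theorem 2 bounds from below the time at which *any* distribution-free confidence set for these models becomes a singleton.

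**Selecting the Best Fixed Mean.** For fixed means, the intersection–union principle (Berger, 1982) certifies a nominee using uncorrected pairwise tests. Hung and Fithian (2019) verify data-chosen winners in exponential families, and Kim and Ramdas (2025) use sample splitting for locally minimax argmin inference. Khosravi and Huo (2026) and Kuang and Xia (2026) study anytime-valid leaderboards for fixed mean scores. Frongillo et al. (2021) give the worst-case rate $\epsilon^{-2}\log K$ for selecting an $\epsilon$-optimal forecaster. Our IID benchmark follows from standard arguments of this kind. The new results concern the time-varying estimand.

**Sources of the Techniques.** The quantity $\Gamma^{-1}\log K$ is familiar as the regret of exponential weights on stochastic data (Mourtada and Gaïffas, 2019), and Rakhlin and Sridharan (2017) relate regret to martingale tails. The upper bound in Theorem 4 uses the exponential-weights potential with decreasing rates (Cesa-Bianchi and Lugosi, 2006). Its constant resembles the ground-state energy in the model of Derrida (1985). Lemma 1 is a discrete form of the output theorem of Burke (1956).

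## 3 Preliminaries

Throughout, $\alpha\in(0,1/10]$. The symbols $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 3.1 Concentration

Let $(M_t)$ be a martingale with $M_0=0$ whose increments lie in predictable intervals of length one. Then (Hoeffding, 1963; Azuma, 1967), for $\lambda\in\mathbb R$ and $x>0$,
$$\mathbb E_{t-1}e^{\lambda(M_t-M_{t-1})}\le e^{\lambda^2/8},\qquad P\Big(\max_{t\le n}M_t\ge x\Big)\le e^{-2x^2/n}.\tag{1}$$

### 3.2 Change of Measure

If $P\ll Q$, the Cauchy–Schwarz inequality gives, for every event $E$,
$$|P(E)-Q(E)|\le\tfrac12\sqrt{\operatorname{Var}_Q(dP/dQ)}.\tag{2}$$
Suppose $P,Q$ are IID laws with one-round marginals $P_1,Q_1$. Let $\tau$ be a stopping time with $\mathbb E_P\tau<\infty$, and let $E\subseteq\{\tau<\infty\}$ be determined at time $\tau$. Wald's identity and data processing give
$$\mathbb E_P[\tau]\,\mathrm{KL}(P_1\|Q_1)\ge \mathrm{kl}(P(E),Q(E)),\tag{3}$$
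where $\mathrm{kl}$ is the Bernoulli divergence (see Kaufmann et al., 2016, Lemma 1).

## 4 The Cost of Declaring a Winner

### 4.1 A Game-Theoretic Formulation

We use CR's game with $K\ge2$ forecasters. In each round they issue forecasts, Reality chooses a distribution, and an outcome is drawn from it. Forecaster $j$ receives a score $X_{t,j}\in[0,1]$. The scores are adapted to the game filtration $(\mathcal G_t)$, and the forecasts and Reality's choices are predictable. Put
$$S_{t,j}=\sum_{s\le t}X_{s,j},\qquad A_{t,j}=\sum_{s\le t}\mathbb E[X_{s,j}\mid\mathcal G_{s-1}].$$
CR's average score differential is $\Delta_t(i,j)=(A_{t,i}-A_{t,j})/t$. A *winner at time $t$* is a maximizer of $j\mapsto A_{t,j}$.

A *rule* consists of a stopping time $\tau\ge1$ and a label $\hat J$ announced at that time. Both are computed from the scores and, optionally, independent randomness. The rule is **distribution-free (DF) valid** if, in every game,
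$$P(\tau<\infty\text{ and }\hat J\text{ is not a winner at time }\tau)\le\alpha .$$
It is **IID-valid** if, whenever the score vectors are IID, it announces a forecaster without maximal mean with probability at most $\alpha$.

Every process of binary score vectors arises from a proper scoring rule. Let each round have $K$ binary questions, and let forecaster $j$ report $3/4$ on question $j$ and $1/4$ on the others. Up to a term common to all forecasters, its summed Brier score equals the outcome of question $j$.

We measure speed on IID data. Let $P_\nu$ be the law under which all scores are independent and $X_{t,j}\sim\mathrm{Bernoulli}(\nu_j)$. For $\mu_1>\mu_2\ge\dots\ge\mu_K$, define
$$N^{\mathsf{DF}}(\mu)=\inf_{\text{DF-valid rules}}\ \max_{\nu\text{ a permutation of }\mu}\mathbb E_\nu\tau,$$
and define $N^{\mathsf{IID}}(\mu)$ likewise. The rule may thus be tuned to $\mu$, but it does not know the labels. Write $\epsilon_k=\mu_1-\mu_k$, $\epsilon=\epsilon_2$, and
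$$H=\max_{k\ge2}\frac{\log k}{\epsilon_k^2},\qquad R=\sum_{k=2}^K\frac1{k\epsilon_k},\qquad T=\frac{\log(1/\alpha)}{\epsilon^2}+\frac R\epsilon .$$
Since $R\ge(\log k)/(2\epsilon_k)$ for every $k\ge2$, we have $H\le2R/\epsilon$.

### 4.2 Warmup: Rewarding a Lucky Forecaster

The main effect already appears with one binary outcome per round. Let all forecasts be $0$ or $1$, and code forecasts and outcomes as signs $b_{t,j},y_t$. The Brier score is then $X_{t,j}=(1+b_{t,j}y_t)/2$.

Let the $b_{t,j}$ be independent fair signs. For $j<K$, let $P_j$ be the game in which
$$\mathbb E[y_t\mid\mathcal G_{t-1}]=2\Gamma b_{t,j}+2(\Gamma-\epsilon)b_{t,K}.$$
The rounds are IID. The mean scores are $\frac12+\Gamma$ for $j$, $\frac12+\Gamma-\epsilon$ for $K$, and $\frac12$ for the rest.

**Proposition 1 (One binary outcome per round).** *Let $0<2\epsilon\le\Gamma\le1/8$, and let $K$ exceed a universal constant. Any rule that is DF-valid for binary Brier-score games satisfies*
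$$\max_{j<K}\mathbb E_{P_j}\tau\ge\frac{\log K}{400\,\Gamma\epsilon},$$
*even if it also observes the forecasts and outcomes.*

*Proof.* Put $s=\lfloor\log K/(16\Gamma^2)\rfloor$ and define another game $Q$. In rounds $t\le s$, Reality uses the conditional mean $2(\Gamma-\epsilon)b_{t,K}$, so only forecaster $K$ has skill. Reality then picks $J=j<K$ with probability proportional to
$$\Lambda_j=\prod_{t\le s}\Big(1+\frac{2\Gamma b_{t,j}y_t}{1+2(\Gamma-\epsilon)b_{t,K}y_t}\Big),$$
and continues as in $P_J$.

Let $\bar P$ draw $J$ uniformly and follow $P_J$ from the start. As a law of $J$ and the data, $\bar P$ has density $\frac1{K-1}\sum_j\Lambda_j$ with respect to $Q$. Under $Q$, given $(b_{t,K},y_t)_{t\le s}$, the $\Lambda_j$ are independent with mean one and second moment at most $(1+8\Gamma^2)^s\le\sqrt K$. By (2), the total variation distance between $\bar P$ and $Q$ is $o(1)$ as $K\to\infty$, uniformly in $\Gamma$ and $\epsilon$.

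Under $P_J$, the conditional mean of $y_t$ has the sign of $b_{t,J}$. The winners are therefore exactly those who have always agreed with $J$.

Let $D_t$ count the disagreements between $J$ and $K$ up to time $t$. Under $Q$,
$$A_{t,K}-A_{t,J}=2(\Gamma-\epsilon)D_{t\wedge s}-2\epsilon(D_t-D_{t\wedge s}).$$
On the event $\{D_1=1,\ D_s\ge s/3\}$, this is positive for all $1\le t<n:=\Gamma s/(6\epsilon)$. The two games then have disjoint sets of winners. The event has $\bar P$-probability $1/2-o(1)$, so validity in both games gives $\bar P(\tau<n)\le\frac12+2\alpha+o(1)$. Hence $\mathbb E_{\bar P}\tau\ge(0.3-o(1))n$, which proves the claim. ∎

### 4.3 Rank-Weighted Confidence Sequences

The warmup suggests that a forecaster should pay for multiplicity only while it is hidden in a crowd. We implement this by restarting the error bound at geometric times and allocating the error budget by current rank.

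Let $t_0=0$ and $t_i=2^i$ for $i\ge1$. Let $r_{i,j}$ be the rank of $S_{t_{i-1},j}$, with rank one the highest and ties broken by label. Fix an integer $i_0\ge1$, put $w_i=\frac13(1+|i-i_0|)^{-2}$, and define
$$U_{t,j}=\sum_{i\ge1:\,t_{i-1}<t}\sqrt{\frac{t_i-t_{i-1}}2\,\log\frac{2r_{i,j}(r_{i,j}+1)}{\alpha w_i}}.$$
The *rank-weighted rule* stops when one of the intervals $[S_{t,j}-U_{t,j},S_{t,j}+U_{t,j}]$ lies strictly above all the others, and announces its label.

**Theorem 1 (Rank-weighted CS).**

*(a) In every game, $P(\forall t,j:\ |S_{t,j}-A_{t,j}|\le U_{t,j})\ge1-\alpha$. In particular, the rank-weighted rule is DF-valid.*

*(b) Suppose the score vectors are IID, with sorted means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and any dependence across forecasters. If $i_0=\lceil\log_2T\rceil$, then $(\mathbb E\tau^2)^{1/2}\le CT$. If $i_0=1$, then $(\mathbb E\tau^2)^{1/2}\le C\{T+\epsilon^{-2}\log\log(3/\epsilon)\}$.*

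For (a), note that the holder of rank $r$ in epoch $i$ is known at time $t_{i-1}$. By (1), its deviation within that epoch exceeds the $i$th summand with probability at most $\alpha w_i/(r(r+1))$. These probabilities sum to at most $\alpha$.

Part (b) is proved in Section A.1. Its iterated logarithm is the usual cost of an unknown gap (Farrell, 1964).

### 4.4 Main Result: Matching Bounds for Every Gap Profile

**Theorem 2 (Cost of declaring a winner).** *For every $K\ge2$, $\alpha\le1/10$, and $\mu\in[1/4,3/4]^K$ with $\mu_1>\mu_2\ge\dots\ge\mu_K$,*
$$N^{\mathsf{DF}}(\mu)\asymp\frac{\log(1/\alpha)}{\epsilon^2}+\frac1\epsilon\sum_{k=2}^K\frac1{k\epsilon_k},\qquad N^{\mathsf{IID}}(\mu)\asymp\frac{\log(1/\alpha)}{\epsilon^2}+\max_{k\ge2}\frac{\log k}{\epsilon_k^2}.$$

The proof is in Sections A.2–A.4. For the lower bound, we fix the runner-up's label and shuffle the others. The resulting data have two explanations:

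- Reality drew the labels at the start and played an IID game.
- Reality played the Bayesian predictive distribution in each round.

Under the second explanation, the eventual leader's conditional mean rises only as the data single it out. When $R/\epsilon$ dominates $H$, we show that its accumulated shortfall is at least of order $R$. The two explanations then name different winners until a time of order $R/\epsilon$. The second game uses only the filtration generated by the scores.

**Corollary 1 (Price of distribution-free validity).** *For fixed $\alpha$, the supremum of $N^{\mathsf{DF}}(\mu)/N^{\mathsf{IID}}(\mu)$ over the vectors in Theorem 2 has order $\sqrt{\log K}$, with constants depending only on $\alpha$.*

*Proof.* Since $1/\epsilon_k\le\sqrt{H/\log k}$, we have $R\le2\sqrt{H\log K}$. Hence $R/\epsilon\le\sqrt{\log K}\,(H+\epsilon^{-2})$. Conversely, take $\epsilon_k=\frac14\sqrt{\log k/\log K}$. Then $H\asymp\epsilon^{-2}\asymp\log K$, while $R/\epsilon\ge c(\log K)^{3/2}$. ∎

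### 4.5 Nominating the Winner Does Not Help

The preceding argument uses uncertainty about the leader's label. If that label is known, Reality must instead make the runner-up's early scores look *unlucky*. The next lemma makes this possible.

**Lemma 1 (Queue representation).** *Let $\theta\in(1/2,1)$ and $\varrho=(1-\theta)/\theta$. Let $P(Z_0=z)=(1-\varrho)\varrho^z$ for $z\ge0$, and let $\xi_1,\xi_2,\dots$ be IID $\mathrm{Bernoulli}(1-\theta)$, independent of $Z_0$. Put*
$$Z_t=(Z_{t-1}+2\xi_t-1)_+,\qquad X_t=\begin{cases}\xi_t,&Z_{t-1}>0,\\1,&Z_{t-1}=0.\end{cases}$$
*Then the $X_t$ are IID $\mathrm{Bernoulli}(\theta)$, and each $Z_t$ has the law of $Z_0$.*

*Proof.* Write $p_z=(1-\varrho)\varrho^z$. Then $P(X_1=0,Z_1=z)=\theta p_{z+1}=(1-\theta)p_z$. Also, $P(X_1=1,Z_1=z)$ equals $(1-\theta)p_{z-1}=\theta p_z$ for $z\ge1$, and $\theta p_0$ for $z=0$. So $X_1$ is $\mathrm{Bernoulli}(\theta)$ and independent of $Z_1$, which has the law of $Z_0$. The claim follows by induction. ∎

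While the hidden queue is nonempty, the conditional mean score is $1-\theta$. Underestimating $\theta$ therefore *raises* the conditional mean. We use this construction when
$$\tfrac12+\epsilon_K\le\mu_K\quad\text{and}\quad\mu_1\le\tfrac34.\tag{4}$$

**Theorem 3 (A nominated winner).** *Under (4), every DF-valid rule satisfies $\max_\nu\mathbb E_\nu\tau\ge cT$, where the maximum is over only those permutations $\nu$ of $\mu$ with $\nu_1=\mu_1$.*

The intersection–union principle relies on a nominee's superior being a fixed rival. For time-varying averages that rival can depend on the data, and Theorem 3 quantifies the resulting cost.

### 4.6 The Exact Constant for Tiered Fields

Fix finitely many pairs $(u_a,\gamma_a)$, $a\ge1$, of positive numbers with distinct $\gamma_a$. Consider instances indexed by $L\to\infty$. Each has two leaders with means $\mu_1$ and $\mu_2=\mu_1-\epsilon$. It also has, for each $a$, a tier of $e^{(u_a+o(1))L}$ forecasters with mean $\mu_2-\gamma_a\Gamma$. With $u_0=\gamma_0=0$, put
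$$\phi(s)=\max_{a\ge0}\,(u_a-2s\gamma_a^2).$$
Let $g(s)$ be the value of $\gamma_a$ at the maximizer, which is unique except at finitely many $s$. Informally, after $sL/\Gamma^2$ rounds about $e^{\phi(s)L}$ forecasters still look like a leader, and most of them have gap $g(s)\Gamma$.

**Theorem 4 (Exact constant).** *Along such a sequence, suppose that (4) holds, $\mu_1\to1/2$, $\epsilon/\Gamma\to0$, $\alpha\to0$, and $\log(1/\alpha)=o(\epsilon L/\Gamma)$. Then*
$$N^{\mathsf{DF}}(\mu)=(2+o(1))\,\frac{L}{\Gamma\epsilon}\int_0^\infty g(s)\,ds .$$
*For a single tier at gap $\Gamma$, this equals $(1+o(1))\log K/(\Gamma\epsilon)$.*

The factor two arises because Reality can make the leader lucky and the runner-up unlucky in the same game. The proof is in Section A.5.

## 5 Extensions and Discussion

**On the width of simultaneous CSs.** Suppose that a CS computed from the scores covers all the $\Delta_t(i,j)$ simultaneously, with probability $1-\alpha$ in every game. Take $\mu$ as in Theorem 2 with $R\ge C_1H\epsilon$, where $c_1,C_1$ are the constants of Lemma 4. Under the shuffled law, the interval for the top two must cover the differential under both explanations. By Lemma 4, with probability at least $3/4$ its length is at least $c_1R/t$ for all $t\ge H/150$.

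**On an intersection–union step for lagged forecasts.** Proposition 6(2) in CR's arXiv version takes the maximum of $h$ p-processes, one per residue class, because some class must satisfy the weak null. That class can change over time, and the claim fails as stated.

Take $h=2$ and deterministic score differentials: first $0$, then $n$ copies of $(-1,+1)$, then $0$, then $(-1,+1)$ forever. All partial sums are nonpositive, so the weak null holds. Choose $c=2$, $\gamma_i=0$ and $\lambda=1/4$ in CR's notation. The product for the odd class exceeds $e^{n/5}$ in the first phase, and the product for the even class tends to infinity. The proposed p-process therefore falls below $e^{-n/5}$ with certainty. CR's main theorems are unaffected.

**On what remains open.** The lower bounds in Theorems 2–4 use $K$ binary questions per round. With one binary outcome per round, we have treated only the profile in Proposition 1. CR's empirical Bernstein CS can replace (1) within each epoch of Theorem 1(a), but we have not determined the optimal dependence on variances or correlations.

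## References

Arnold, S., Gavrilopoulos, G., Schulz, B., and Ziegel, J. (2024). Sequential model confidence sets. arXiv:2404.18678, version of January 2026.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24.

Burke, P. J. (1956). The output of a queuing system. *Operations Research*, 4.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Choe, Y. J. and Ramdas, A. (2024). Comparing sequential forecasters. *Operations Research*, 72. arXiv:2110.00115.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35.

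Frongillo, R., Gomez, R., Thilagar, A., and Waggoner, B. (2021). Efficient competitions and online learning with strategic forecasters. arXiv:2102.08358.

Hansen, P. R., Lunde, A., and Nason, J. M. (2011). The model confidence set. *Econometrica*, 79.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49.

Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Annals of Statistics*, 47.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17.

Khosravi, H. and Huo, X. (2026). Rank confidence sequences: Anytime-valid leaderboards. arXiv:2609.32211.

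Kim, I. and Ramdas, A. (2025). Locally minimax optimal and dimension-agnostic discrete argmin inference. arXiv:2503.21639.

Kuang, Q. and Xia, Y. (2026). Anytime-valid model evaluation with selective queries: Top-K identification and target qualification. arXiv:2611.37108.

Lai, T. L., Gross, S. T., and Shen, D. B. (2011). Evaluating probability forecasts. *Annals of Statistics*, 39.

Mourtada, J. and Gaïffas, S. (2019). On the optimality of the Hedge algorithm in the stochastic regime. *Journal of Machine Learning Research*, 20.

Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *Conference on Learning Theory*.

## A Main Proofs

### A.1 Proof of Theorem 1(b)

Index the forecasters by decreasing mean; the argument does not depend on how ties in rank are broken. Put $\epsilon_1=0$ and
$$h(s)=\max\{\log l:\ 1\le l\le K,\ s\epsilon_l^2\le24\log l\}.$$

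**An entropy sum.** We claim that
$$\sum_{i\ge0}\sqrt{2^ih(2^i)}\le CR.\tag{5}$$
Let $l_{-1}=1$ and $l_m=\lceil\exp(2^{m-1})\rceil$ for $m\ge0$. If $h(s)\in[2^{m-1},2^m)$, then $l_m\le K$ and $s\le24\cdot2^m/\epsilon_{l_m}^2$. Summing a geometric series, the corresponding terms of (5) total at most
$$\frac{C2^m}{\epsilon_{l_m}}\le C'\sum_{l_{m-1}<l\le l_m}\frac1{l\epsilon_l}.$$
Summing over $m$ proves (5).

**Bounding the ranks.** Fix $t=2^p$ and $z\ge1$, and put $z_i=z+p-i$. By (1), with probability at least $1-6e^{-z}$,
$$|S_{t_i,k}/t_i-\mu_k|\le\sqrt{(2\log k+z_i)/(2t_i)}\qquad\text{for all }k\text{ and }1\le i\le p.$$
Work on this event. Suppose forecaster $k$ has rank $r>k$ at time $t_i$. Then some $l\ge r$ has $S_{t_i,l}\ge S_{t_i,k}$, so
$$t_i(\epsilon_l-\epsilon_k)^2\le4\log l+2z_i .$$
If $\epsilon_l\le2\epsilon_k$, then $\log l\le4H\epsilon_k^2$. Otherwise, either $\log l\le z_i$ or $t_i\epsilon_l^2\le24\log l$. In every case,
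$$\log r\le4H\epsilon_k^2+z_i+h(t_i).$$
This also holds when $r\le k$, because $\log k\le H\epsilon_k^2$. In the first epoch we use $\log r\le\log K=h(1)$.

**Stopping.** We have $\log(1/w_i)\le\log(1/w_p)+2\log(1+p-i)$. Summing over epochs and using (5) gives, for every $k$,
$$U_{t,k}+|S_{t,k}-t\mu_k|\le C\Big\{R+\epsilon_k\sqrt{tH}+\sqrt{t\big(z+\log\tfrac1{\alpha w_p}\big)}\Big\}.$$
Recall that $H\le2R/\epsilon$. The interval of forecaster 1 therefore lies above all the others once
$$t\ge C\big\{T+\epsilon^{-2}(z+\log(1/w_p))\big\}.$$
For either choice of $i_0$, this holds with $z=ct\epsilon^2$ at every dyadic $t$ exceeding a large multiple of the claimed bound. At those times, $P(\tau>t)\le6e^{-ct\epsilon^2}$. Summing this tail gives the second-moment bound. ∎

### A.2 The IID Benchmark

**Lemma 2.** *Let $\mu$ be as in Theorem 2, and let $\nu$ be a permutation of $\mu$ with best label $j^*$. Every IID-valid or DF-valid rule satisfies, for $k\ge2$ and $t>0$,*
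$$P_\nu(\tau\le t,\ \hat J=j^*)\le\alpha+\frac12\sqrt{\frac{e^{6t\epsilon_k^2}-1}{k-1}}.\tag{6}$$
*At $t=H/150$, this probability is at most $\alpha+1/10$. Moreover, $\mathbb E_\nu\tau\ge c\{H+\epsilon^{-2}\log(1/\alpha)\}$.*

*Proof.* Choose one of the forecasters ranked $2,\dots,k$ uniformly, and raise its mean to just above $\mu_1$. Under this mixture, $j^*$ is announced with probability at most $\alpha$. Under $P_\nu$, the $k-1$ likelihood ratios up to time $t$ are independent, with mean one and second moment at most $(1+6\epsilon_k^2)^t$. So (2) gives (6).

Now take $k$ attaining $H$, and $t=H/150$. By concavity, $k^{1/25}-1\le(k-1)/25$, which gives the second claim. It follows that $P_\nu(\tau\le H/150)\le2\alpha+1/10$, so $\mathbb E_\nu\tau\ge cH$.

Finally, exchanging the top two means costs at most $C\epsilon^2$ in divergence per round. If $\mathbb E_\nu\tau<\infty$, then (3) gives $C\epsilon^2\,\mathbb E_\nu\tau\ge\mathrm{kl}(1-\alpha,\alpha)\ge c\log(1/\alpha)$. ∎

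For the IID upper bound, let $n=\lceil24H+8\epsilon^{-2}\log(2/\alpha)\rceil$. At stage $b=1,2,\dots$, nominate the leader of $bn$ fresh rounds. Announce the nominee if it beats every rival by at least $bn\epsilon/2$ over another $bn$ fresh rounds.

A suboptimal nominee must in particular beat a fixed best forecaster. By (1), the total error probability is at most $\sum_be^{-bn\epsilon^2/8}\le\alpha$. When the means are a permutation of $\mu$, each stage fails to stop with probability at most
$$2\sum_{k\ge2}e^{-n\epsilon_k^2/8}\le2\sum_{k\ge2}k^{-3}<\tfrac12.$$
Hence $\mathbb E\tau\le Cn$. Together with Lemma 2, this proves the IID half of Theorem 2.

### A.3 Shuffled Pools

A *pool* is a set of $n$ labels with means $\theta_1\ge\dots\ge\theta_n$ taken from $\mu$. A uniformly random bijection $\sigma$ gives label $j$ the mean $\nu_j=\theta_{\sigma(j)}$. Let $I=\sigma^{-1}(1)$. Given $\sigma$, the labels evolve independently in one of two ways.

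- In a **plain pool**, label $j$ has IID $\mathrm{Bernoulli}(\nu_j)$ scores. Its *record* at time $t$ is $(X_{1,j},\dots,X_{t,j})$.
- In a **queue pool**, used only under (4), its scores come from Lemma 1 with parameter $\nu_j$. Its record is $(Z_{0,j},\xi_{1,j},\dots,\xi_{t,j})$.

The game filtration is generated by the records and by the scores of any unpooled forecasters. It does not include $\sigma$: Reality simply plays the predictive distribution given the records. Distinct pools and unpooled forecasters are independent. We write $Q$ for the joint law. Given the assignments, the scores have law $P_\nu$.

Put $\hat\nu_{t,j}=\mathbb E[\nu_j\mid\mathcal G_t]$ and $d_t=\theta_1-\hat\nu_{t,I}\ge0$. Let $\chi_t=1$ in a plain pool and $\chi_t=\mathbf 1\{Z_{t,I}>0\}$ in a queue pool. For real $t\ge0$, define the nondecreasing process
$$V_t=\sum_{0\le s<t}\chi_sd_s.$$
The next conditional mean of label $j$ is $\hat\nu_{t,j}$ in a plain pool, and $1-\hat\nu_{t,j}\mathbf 1\{Z_{t,j}>0\}$ in a queue pool. Therefore
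$$A_{t,I}=t\theta_1-V_t\quad\text{(plain)},\qquad A_{t,I}=t\theta_1+V_t+G_t\quad\text{(queue)},\tag{7}$$
where
$$G_t=\sum_{s\le t}(X_{s,I}-\theta_1)-\sum_{s\le t}(X_{s,I}-1+\theta_1\chi_{s-1}).$$
Given $\sigma$, the first sum is a martingale in the filtration of the scores, by Lemma 1. The second is a martingale in the filtration of the records. Both have increment variances at most $1/4$, so Kolmogorov's inequality gives
$$Q\Big(\max_{s\le t}|G_s|>y\Big)\le2t/y^2.\tag{8}$$

We also need a bound on likelihood ratios. Let $f_k$ be the mass function of a time-$t$ record with parameter $\theta_k$. Under either $f_1$ or $f_k$,
$$\mathbb E\,|\log(f_1/f_k)|\le C\{1+t(\theta_1-\theta_k)^2\}.\tag{9}$$
Indeed, each Bernoulli coordinate contributes an independent term whose mean and variance are $O((\theta_1-\theta_k)^2)$. In a queue pool, (4) implies that $1-\varrho$ varies by a bounded factor, that $\log\varrho$ varies by at most $C\epsilon_K$, and that $\mathbb EZ_0\le1/(4\epsilon_K)$. So $Z_0$ contributes at most $C$.

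The next lemma bounds how strongly the posterior can believe that label $I$ is good. Fix $t$. Let $Y_k\sim f_k$ be the record of label $\sigma^{-1}(k)$; these records are independent. Put
$$\ell_k=\frac{f_1(Y_k)f_k(Y_1)}{f_k(Y_k)f_1(Y_1)},\qquad W=\sum_{k=1}^n\ell_k.$$

**Lemma 3.** *For $\mathcal T\subseteq\{1,\dots,n\}$, let $q$ be the value of $Q(\sigma(j)\in\mathcal T\mid\mathcal G_t)$ at $j=I$. For every set $E$ of records and every $v>0$,*
$$\mathbb Eq\le f_1(E^c)+Q(W<v)+2\Big(\frac1v\sum_{k\in\mathcal T}f_k(E)\Big)^{1/2}.$$

*Proof.* Let $\pi_j=Q(I=j\mid\mathcal G_t)$. Exchanging the assignments of labels $i$ and $j$ maps $\{\sigma:\sigma(i)=1\}$ bijectively onto $\{\sigma:\sigma(j)=1\}$. It multiplies the likelihood by $\ell_{\sigma(j)}$. Hence $\mathbb E[\ell_{\sigma(j)}\mid\mathcal G_t,I]=\pi_j/\pi_I$, and summing over $j$ gives $\mathbb E[W\mid\mathcal G_t,I]=1/\pi_I$. By Markov's inequality, for any $\beta>0$,
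$$Q(\pi_I>\beta)\le Q(W<v)+1/(\beta v).$$

Conditioning on $\mathcal G_t$ shows that $\mathbb Eq=\mathbb E\sum_j\pi_j\mathbf 1\{\sigma(j)\in\mathcal T\}$. We split this sum into three parts.

- Labels whose record is outside $E$ contribute at most $f_1(E^c)$.
- Labels with $\pi_j>\beta$ contribute at most $Q(\pi_I>\beta)$.
- The remaining labels contribute at most $\beta\sum_{k\in\mathcal T}f_k(E)$.

Optimizing over $\beta$ completes the proof. ∎

**Lemma 4.** *There are universal $c_1,C_1>0$ with the following property. Let $\mu$ be as in Theorem 2, with $R\ge C_1H\epsilon$. Take either the plain pool of all means except $\mu_2$ or, under (4), the queue pool of all means except $\mu_1$. Then $Q(V_{H/150}\ge c_1R)\ge19/20$.*

*Proof.* Let $n(x)=\#\{k:\theta_1-\theta_k\le x\}$ and $\psi(x)=\log(n(2x)/n(x))$. Let $q_t(x)$ be the quantity in Lemma 3 for $\mathcal T=\{1,\dots,n(x)\}$. Then
$$d_t=\int_0^\infty(1-q_t(x))\,dx.$$

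*Step 1: a region where $q_t(x)$ is small.* By the arithmetic–geometric mean inequality,
$$W\ge n(2x)\exp\Big(-\frac1{n(2x)}\sum_{k\le n(2x)}|\log\ell_k|\Big).$$
Apply Lemma 3 with $E$ the set of all records and $v=n(2x)e^{-\psi(x)/2}$. When $\psi(x)>0$, Markov's inequality and (9) give
$$\mathbb Eq_t(x)\le\frac{C(1+tx^2)}{\psi(x)}+2e^{-\psi(x)/4}.$$
We can therefore fix universal constants $c_0\le1/2400$ and $C_0$ such that $\mathbb Eq_t(x)\le1/400$ on
$$\mathcal B=\{(t,x):\ t\in\{0,1,\dots\},\ x\ge\epsilon,\ tx^2<c_0(\psi(x)-C_0)\}.$$
Give $\mathcal B$ counting measure in $t$ and Lebesgue measure in $x$. Note that $x\le1$ on $\mathcal B$.

*Step 2: the size of the region.* Let $\kappa(x)=\#\{k\le K:\epsilon_k\le x\}$, so that $\log\kappa(x)\le Hx^2$. For both pools and all $x\ge\epsilon$,
$$\kappa(x)/2\le n(x)\le\kappa(2x).$$
Hence $\psi(x)\le\log n(2x)\le16Hx^2$, and so $t<H/150$ on $\mathcal B$. Also,
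$$\int_\epsilon^\infty\frac{\log\kappa(x)}{x^2}\,dx=\sum_{k\ge2}\frac1{\epsilon_k}\log\frac k{k-1}\ge R.$$
A change of variables now gives
$$\int_\epsilon^\infty\frac{\psi(x)}{x^2}\,dx=\int_\epsilon^\infty\frac{\log n(x)}{x^2}\,dx-2\int_\epsilon^{2\epsilon}\frac{\log n(x)}{x^2}\,dx\ge R-\frac{\log2}\epsilon-16H\epsilon.$$
Since $H\epsilon^2\ge\log2$, taking $C_1$ large yields
$$|\mathcal B|\ge c_0\int_\epsilon^\infty\frac{\psi(x)-C_0}{x^2}\,dx\ge\frac{c_0R}2\ge4000.$$

*Step 3: accumulation.* In both pools, $1\ge\chi_t\ge1-X_{t+1,I}$. Therefore
$$V_{H/150}\ge\int_{\mathcal B}(1-X_{t+1,I})-\int_{\mathcal B}q_t(x).$$
The first integral is a sum of independent Bernoulli variables with weights at most one. Its mean is at least $|\mathcal B|/4$ and its variance is at most $|\mathcal B|/4$. By Chebyshev's inequality, it is at least $|\mathcal B|/5$ except with probability $100/|\mathcal B|\le1/40$. By Markov's inequality, the second integral is at most $|\mathcal B|/10$ except with probability $1/40$. Take $c_1=c_0/20$. ∎

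### A.4 Proofs of Theorems 2 and 3

The upper bound on $N^{\mathsf{DF}}$ is Theorem 1. By Lemma 2, both lower bounds reduce to proving $\mathbb E_Q\tau\ge cR/\epsilon$ when $R\ge C_1H\epsilon$. We may enlarge $C_1$ without changing $c_1$.

In a pooled game, let $J^*$ be the label assigned the mean $\mu_1$. Validity under each $P_\nu$ gives $Q(\tau<\infty,\hat J\ne J^*)\le\alpha$. Suppose that, except with probability $\delta$, the label $J^*$ is not a winner of the pooled game at any time in $(t',t'')$. Validity in the pooled game then gives
$$Q(\tau<t'')\le2\alpha+\delta+Q(\tau\le t',\ \hat J=J^*).\tag{10}$$

**Theorem 2.** Give label 2 IID $\mathrm{Bernoulli}(\mu_2)$ scores, and put all other labels in a plain pool. Then $J^*=I$, and (7) gives $A_{t,I}-A_{t,2}=t\epsilon-V_t$. By Lemma 4, (10) applies with $t'=H/150$, $t''=c_1R/\epsilon$ and $\delta=1/20$. By Lemma 2,
$$Q(\tau<t'')\le3\alpha+\tfrac3{20}<\tfrac12.$$
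Hence $\mathbb E_Q\tau\ge t''/2$. ∎

**Theorem 3.** Give label 1 IID $\mathrm{Bernoulli}(\mu_1)$ scores, and put all other labels in a queue pool. Then $J^*=1$, and (7) gives $A_{t,1}-A_{t,I}=t\epsilon-V_t-G_t$.

Let $t''=c_1R/(2\epsilon)$. By (8), $\max_{t\le t''}|G_t|\le c_1R/2$ except with probability $4/(c_1R\epsilon)$. This is at most $1/20$ for large $C_1$, since $R\epsilon\ge C_1\log2$. By Lemma 4, (10) applies with $t'=H/150$ and $\delta=1/10$. It gives $Q(\tau<t'')\le3\alpha+1/5\le1/2$, so $\mathbb E_Q\tau\ge t''/2$. ∎

### A.5 Proof of Theorem 4

Put $B=(L/\Gamma)\int_0^\infty g(s)\,ds$ and fix $\eta\in(0,1)$. Constants in this proof may depend on $\eta$ and on the tiers. The assumptions imply $\Gamma\to0$ and $B\epsilon/\log(1/\alpha)\to\infty$.

**Lower bound.** Split each tier as evenly as possible between two pools: a plain pool containing $\mu_1$ and a queue pool containing $\mu_2$. Consider either pool. Fix $s>0$ at which $\phi$ has a unique maximizer $a\ge1$, and let $t=\lfloor sL/\Gamma^2\rfloor$. Choose $\delta>0$ such that
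$$u_b-2s\gamma_b^2\le\phi(s)-2\delta\qquad\text{for all }b\ne a,\text{ including }b=0.$$

We first bound $W$ from below. Let $n_a$ be the size of tier $a$ in the pool. Let $F$ be the likelihood ratio of a record under $\theta_1$ against that tier's mean. Under $f_1$,
$$\log F=(2s\gamma_a^2+o_P(1))L.$$
This holds because the Bernoulli part has mean $(2s\gamma_a^2+o(1))L$ and variance $O(L)$, while $Z_0$ contributes $O_P(1)$.

Put $\bar F=e^{(2s\gamma_a^2+\delta)L}$, which is $o(n_a)$. For $k$ in tier $a$, the variables $F(Y_k)\mathbf 1\{F(Y_k)\le\bar F\}$ are independent. Their mean is $f_1(F\le\bar F)\to1$, and their second moment is at most $\bar F$. With probability tending to one, their sum is therefore at least $n_a/2$, and also $F(Y_1)\le\bar F$. On that event,
$$W\ge v:=n_a/(2\bar F)=e^{(\phi(s)-\delta+o(1))L}.$$

Next, let $E$ be the set of records whose empirical frequency is at least $\theta_1-\Gamma L^{-1/4}$. Here we average the scores in a plain pool and the variables $1-\xi$ in a queue pool. Let $\mathcal T$ consist of index 1 and all tiers with $\gamma_b<\gamma_a$. By (1),
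$$f_1(E^c)\to0,\qquad\sum_{k\in\mathcal T}f_k(E)\le e^{(\phi(s)-2\delta+o(1))L}.$$
Lemma 3 now gives $\mathbb Eq\to0$.

We have $d_t\ge g(s)\Gamma(1-q)$. Also $Q(\chi_t=0)\to0$, by Lemma 1 and $\theta_1\to1/2$. Thus $\mathbb E(g(s)-\chi_td_t/\Gamma)_+\to0$ for almost every $s$. By dominated convergence, for every fixed $s'>0$,
$$V_{s'L/\Gamma^2}\ge\frac L\Gamma\Big(\int_0^{s'}g(s)\,ds-o_P(1)\Big).\tag{11}$$

Choose $s'$ small enough that (6), with $k=K$ and $t'=s'L/\Gamma^2$, gives $Q(\tau\le t',\hat J=J^*)\to0$. Choose $s''>s'$ beyond the support of $g$, and put $t''=(1-\eta)2B/\epsilon$. By (7), the lead of $J^*$ over the label with mean $\mu_2$ is
$$t\epsilon-V_t^{\rm plain}-V_t^{\rm queue}-G_t.$$
By (8), $\max_{t\le t''}|G_t|=O_P(\sqrt{B/\epsilon})=o_P(B)$. There are two ranges of $t$.

- For $t'<t\le s''L/\Gamma^2$, we have $t\epsilon=o(B)$. By (11), each $V_t$ is at least a fixed positive fraction of $B$ with probability tending to one.
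- For $s''L/\Gamma^2<t<t''$, we have $t\epsilon\le(1-\eta)2B$. By (11), the two $V_t$ sum to at least $(2-o_P(1))B$.

So with probability tending to one, the lead is negative throughout $(t',t'')$. By (10), $Q(\tau<t'')\to0$. Hence $N^{\mathsf{DF}}\ge(1-\eta-o(1))2B/\epsilon$.

**Upper bound: the rule.** Write $g=g_i$ on $(s_{i-1},s_i)$, where $0=s_0<\dots<s_p$, $g_1>\dots>g_p>0$ and $\phi(s_p)=0$. In this proof only, put
$$t_i=\lceil(1+\eta)s_iL/\Gamma^2\rceil,\qquad\lambda_i=4g_i\Gamma.$$
Let $\mathcal A_0$ contain all labels. Let $\mathcal A_i$ consist of the $2+\lfloor e^{\phi(s_i)L}\rfloor$ members of $\mathcal A_{i-1}$ with the highest $S_{t_i,j}$. Then $\log|\mathcal A_i|=(\phi(s_i)+o(1))L$, and there are $|\mathcal A_p|=3$ finalists.

Consider an arbitrary game. Put $M=S-A$, $\beta=\alpha/(12p)$, and
$$\Phi_i(t)=\lambda_i^{-1}\log\sum_{j\in\mathcal A_{i-1}}e^{\lambda_iM_{t,j}}.$$
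By (1) and Markov's inequality conditional on $\mathcal G_{t_{i-1}}$, with probability at least $1-\beta$,
$$\Phi_i(t_i)\le\Phi_i(t_{i-1})+\lambda_i(t_i-t_{i-1})/8+\lambda_i^{-1}\log(1/\beta).$$
The power mean inequality and the nesting of the sets give
$$\Phi_i(t_{i-1})\le\Phi_{i-1}(t_{i-1})+(\lambda_i^{-1}-\lambda_{i-1}^{-1})\log|\mathcal A_{i-1}|,$$
where $\Phi_0=\lambda_0^{-1}=0$. Sum these inequalities over $i$. The three kinds of term contribute as follows.

- The terms $\lambda_i(t_i-t_{i-1})/8$ total $(1+\eta+o(1))B/2$.
- By summation by parts, the terms involving $\log|\mathcal A_{i-1}|$ total
$$L\sum_i\frac{\phi(s_{i-1})-\phi(s_i)}{\lambda_i}+o(B)=\frac B2+o(B),$$
since $\phi(s_{i-1})-\phi(s_i)=2g_i^2(s_i-s_{i-1})$.
- The terms involving $\beta$ total $o(B)$.

The same argument applies to $-M$. So there is a deterministic $\bar B=(1+\eta/2+o(1))B$, not depending on the game, such that with probability at least $1-\alpha/6$ every finalist has $|M_{t_p,j}|\le\bar B$.

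Let $n=\lceil(1+\eta)2B/\epsilon\rceil$, which eventually exceeds $t_p$. Two further applications of (1), each at level $\alpha/6$, show that with total probability at least $1-\alpha/2$,
$$|M_{n,j}|\le\bar B+\sqrt{\tfrac n2\log\tfrac{36}\alpha}\quad(j\in\mathcal A_p),\qquad|M_{n,j}|\le\sqrt{\tfrac n2\log\tfrac{12K}\alpha}\quad(\text{all }j).$$
The first radius is $(1+\eta/2+o(1))B$, and the second is $o(n\Gamma)$. At time $n$, announce a winner if these bounds identify one. In parallel, run the tuned rule of Theorem 1 at level $\alpha/2$, with stopping time $\tau'$, and use whichever announcement comes first. The combined rule is DF-valid.

**Upper bound: its speed.** Work under $P_\nu$ for any permutation $\nu$ of $\mu$. Choose $0<\delta<\min_{a\ge1}\gamma_a$ such that $(1+\eta)(\gamma_a-\delta)^2>\gamma_a^2$ for every tier.

With probability tending to one, both leaders have $S_{t_i,j}\ge t_i(\mu_2-\delta\Gamma)$ for $i=1,\dots,p$. By (1), the expected number of other forecasters reaching this level at time $t_i$ is $o(e^{\phi(s_i)L})$. So both leaders are finalists with probability tending to one.

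At time $n$, the leaders' cumulative scores differ by
$$n\epsilon+O_P(\sqrt n)=(2+2\eta+o_P(1))B,$$
which exceeds the sum of their radii. All others trail by at least $n\Gamma\min_{a\ge1}\gamma_a-O_P(\sqrt{nL})$, and $\sqrt{nL}=o(n\Gamma)$. Hence $P_\nu(\tau>n)\to0$, uniformly in $\nu$.

Finally, $R=O(\epsilon^{-1}+L/\Gamma)=O(B)$, so Theorem 1(b) gives $\mathbb E_\nu(\tau')^2=O(n^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\nu\tau\le n+\big(\mathbb E_\nu(\tau')^2\,P_\nu(\tau>n)\big)^{1/2}=(1+o(1))n.$$
Letting $\eta\downarrow0$ in the two bounds completes the proof. ∎
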